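# Common fixed points of Lipschitz pseudocontractive mappings in Banach spaces: strong convergence and residual rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit iteration, with constant step sizes and one evaluation of each mapping per step, for a finite or countable family of Lipschitz pseudocontractive self-mappings of a closed convex set. If the family has a common fixed point, the iteration converges strongly to one in every strictly convex reflexive Banach space with a uniformly Gâteaux differentiable norm.

For a fixed number $N\ge2$ of mappings and a fixed Lipschitz bound, we also study the best worst-case residual after $n$ evaluations. Among methods that form only convex combinations, it has order $\Delta_E(1/n)$ in every space $E$ whose modulus of smoothness is of power type, where $\Delta_E$ is the inverse modulus of convexity. In an arbitrary Banach space this holds up to a factor $\log\log n$. In infinite-dimensional $L_p$, $1<p<\infty$, the resulting order $n^{-1/\max\{2,p\}}$ cannot be improved by any method, even a randomized one.

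**MSC:** 47H06; 47H09; 47J25; 65J15

**Keywords:** common fixed points; pseudocontractive mappings; accretive mappings; strong convergence; modulus of convexity; optimal rates

## 1 Introduction

Let $E\ne\{0\}$ be a real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$ is *pseudocontractive* if for all $x,y\in C$ there is $j\in J(x-y)$ with
$$\langle Tx-Ty,j\rangle\le\|x-y\|^2. \tag{1.1}$$
Equivalently, $A=I-T$ is *accretive*. Nonexpansive mappings satisfy (1.1). We write $F(T)$ for the fixed point set and call $\|x-Tx\|$ the *residual* at $x$.

We use the modulus of smoothness and the inverse modulus of convexity,
$$\rho_E(t)=\sup\Big\{\tfrac12(\|a+b\|+\|a-b\|)-1:\ \|a\|=1,\ \|b\|\le t\Big\},$$
$$\Delta_E(s)=\sup\big\{\|a-b\|:\ \|a\|,\|b\|\le1,\ \|a+b\|\ge2(1-s)\big\}.$$
The space is strictly convex exactly when $\Delta_E(0)=0$, and uniformly convex exactly when $\Delta_E(s)\to0$ as $s\to0$. We call $E$ *smooth of power type* if $\rho_E(t)\le Kt^\sigma$ for some $K$ and some $\sigma>1$. For $1<p<\infty$, the spaces $L_p$ and the Schatten classes $S_p$ are smooth of power type and satisfy $\Delta_E(s)\le K_p\,s^{1/\max\{2,p\}}$; see [1, 2].

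Zegeye and Shahzad combined the iterations of Halpern and Ishikawa to obtain the following result.

**Theorem ZS** ([3], Theorems 3.1 and 3.2) *Let $E$ be a Hilbert space, and let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitz pseudocontractions with a common fixed point. For $u,x_0\in C$ put*
$$y_{ni}=(1-\beta_n)x_n+\beta_nT_ix_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(\theta_{n0}x_n+\sum_{i=1}^N\theta_{ni}T_iy_{ni}\Big).$$
*Suppose that the weights $\theta_{ni}$ are bounded away from $0$ and have sum one, that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\sum_{i\ge1}\theta_{ni}\le\beta_n\le\beta<1/(\sqrt{1+L^2}+1)$. Then $\{x_n\}$ converges in norm to the common fixed point closest to $u$.*

Countable families in Hilbert spaces were treated by Cheng, Su and Zhang [4] and by Deng [5]. In Banach spaces, strong convergence is known for families of nonexpansive mappings [6], and for methods that use resolvents or implicit steps [7, 8]. Chidume and Zegeye [9] gave an explicit Banach space iteration, with vanishing steps, for one Lipschitz pseudocontraction. Körnlein and Kohlenbach [10] obtained residual bounds for it.

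For one nonexpansive mapping, Halpern's iteration has residual $O(1/n)$ in every normed space [11]. For one Lipschitz monotone mapping in a Hilbert space, approximate resolvents give this order up to a logarithm [12], and anchored extragradient methods give it exactly [13, 14]. These estimates do not bound the separate residuals of a family, since a sum of accretive mappings can vanish where no summand does.

The proof of Theorem ZS balances a gain and a loss that are both quadratic in the residual. In $L_p$ the corresponding estimates have different exponents, $\max\{2,p\}$ and $\min\{2,p\}$. This raises a question: *can an explicit method with constant steps find a common fixed point outside Hilbert space, and how fast can all the residuals decrease?*

In this paper we construct such a method and determine the rate. Theorem 3.1 gives strong convergence for countable families, without a common Lipschitz constant, in strictly convex reflexive spaces with a uniformly Gâteaux differentiable norm. It also bounds each residual at each iterate. Theorem 4.3 shows in what sense these bounds are optimal for finite families. We know of no published result that identifies this rate in terms of the geometry of the space.

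Several ideas come from earlier work. Reusing the previous value of a mapping is due to Popov [15], and correcting an inexact resolvent by an extragradient step is due to Solodov and Svaiter [16]. Comparing iterates through random walks follows [17, 18], and the pairing in Lemma 2.4 is a form of the Mineka coupling [19]. Example 4.2 adapts the hidden chain technique of [20, 21].

## 2 Preliminaries

The function $\rho_E$ is convex and $0\le\rho_E(t)\le t$, so $\rho_E(t)/t$ is nondecreasing. The function $\Delta_E$ is nondecreasing, and
$$\Delta_E(Ks)\le K\Delta_E(s)\qquad(K\ge1). \tag{2.1}$$
Indeed, let $a,b$ be admissible for $Ks$, and take a unit vector $e$ with $a+b=\|a+b\|e$. Then $(1-1/K)e+a/K$ and $(1-1/K)e+b/K$ are admissible for $s$.

Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $L\ge1$. Put $A=I-T$ and let $0<\lambda\le1/(2L)$. For $x\in C$, the mapping $y\mapsto(x+\lambda Ty)/(1+\lambda)$ is a $\frac12$-contraction of $C$. Its fixed point $Gx$ satisfies $Gx+\lambda AGx=x$. We call $G$ the *resolvent* of $T$.

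**Lemma 2.1** *The resolvent is nonexpansive, $F(G)=F(T)$, and for $x,y\in C$,*
$$\|y-Gx\|\le\|y+\lambda Ay-x\|,\qquad \|x-Tx\|\le\frac2\lambda\|x-Gx\|.$$

*Proof* By (1.1), $\|y-y'\|\le\|y-y'+\lambda(Ay-Ay')\|$. This gives nonexpansiveness and the first inequality. The identity $F(G)=F(T)$ follows from the definition. Finally, $\|Ax\|\le\|AGx\|+(1+L)\|x-Gx\|=(\lambda^{-1}+1+L)\|x-Gx\|$, and $1+L\le\lambda^{-1}$. ∎

**Lemma 2.2** *Let $x,x'\in E$ and $y,y'\in C$, and put $z=x-\lambda Ay$, $z'=x'-\lambda Ay'$. Suppose that $d>0$, $\|x-x'\|\le d$ and $\|z-y\|+\|z'-y'\|\le\epsilon\le d/2$. Then*
$$\|z-z'\|\le d\big(1+\rho_E(2\epsilon/d)\big).$$

*Proof* Put $a=z-z'$, $b=y-y'$ and $t=\|b\|$. We may assume $\|a\|>d$, so that $t>d/2$. By (1.1) there is a norm-one functional $f$ with $f(b)=t$ and $f(Ay-Ay')\ge0$. Hence $f(a)\le d$ and $\|2b-a\|\ge2t-d$. Since $\|a-b\|\le\epsilon$, we also have $\|a\|+\|2b-a\|\le2t+2t\rho_E(\epsilon/t)$. Therefore
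$$\|a\|\le d+2t\rho_E(\epsilon/t)\le d+d\rho_E(2\epsilon/d).\qquad∎$$

From now on, $\mathcal I$ is a finite or countable index set, and $T_i:C\to C$ is an $L_i$-Lipschitz pseudocontraction with $L_i\ge1$. We write $A_i=I-T_i$ and $\mathcal F=\bigcap_iF(T_i)$. We fix weights $w_i>0$ with $\sum_iw_i=1$. Given $0<\lambda_i\le1/(2L_i)$, let $G_i$ be the corresponding resolvents and put
$$V=\sum_iw_iG_i.$$
If $\mathcal F\ne\emptyset$ or $C$ is bounded, the series converges and $V:C\to C$ is nonexpansive. The next lemma is a quantitative form of an observation of Bruck [22].

**Lemma 2.3** *Let $p\in\mathcal F$, $x\in C$, $t>0$ and $\|x-p\|\le t$. Then*
$$\|x-G_ix\|\le t\,\Delta_E\Big(\frac{\|x-Vx\|}{2tw_i}\Big).$$
*In particular, $F(V)=\mathcal F$ if $\mathcal F\neq\emptyset$ and $E$ is strictly convex.*

*Proof* By (2.1), it suffices to treat $t=\|x-p\|>0$. Let $f$ be a norm-one functional with $f(x-p)=t$. Since $\|G_ix-p\|\le t$, all the numbers $f(x-G_ix)$ are nonnegative. Their weighted sum is at most $\|x-Vx\|$. Thus
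$$\|(x-p)+(G_ix-p)\|\ge2t-f(x-G_ix)\ge2t-\|x-Vx\|/w_i.$$
Now apply the definition of $\Delta_E$ to $(x-p)/t$ and $(G_ix-p)/t$. ∎

We next define the averaging weights. Fix $\varepsilon_l>0$, $l\ge0$, with $\sum_l\varepsilon_l\le\frac12$. Put $\nu_1=1-\sum_l\varepsilon_l$, $\nu_{1+2^l}=\varepsilon_l$, and $\nu_j=0$ for all other $j\ge1$. For $n\ge1$ let
$$\pi_{n,j}=\nu_j\Big(1-\frac jn\Big)_+^2,\qquad \alpha_n=1-\sum_j\pi_{n,j},\qquad \mu_n=\sum_j\nu_j\min\{j,n\}.$$
Then $\mu_n=1+\sum_l\varepsilon_l\min\{2^l,n-1\}$ and $\mu_n/n\to0$. Directly from the definitions,
$$\frac1n\le\frac{\mu_n}n\le\alpha_n\le\frac{2\mu_n}n,\qquad \sum_{j<n}\frac{\pi_{n,j}}{n-j}=\frac1n-\frac{\mu_n}{n^2}. \tag{2.2}$$
The function $t\mapsto(1-t)_+^2$ is nonincreasing and $2$-Lipschitz on $[0,\infty)$. Hence, for $1\le m<n$,
$$\pi_{m,j}\le\pi_{n,j},\qquad\sum_j(\pi_{n,j}-\pi_{m,j})\le\frac{2\mu_n(n-m)}{mn}. \tag{2.3}$$

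**Lemma 2.4** *Let $R>0$ and $\|u-p\|\le R$. Let $r_l\ge0$ satisfy $\sum_lr_l/\varepsilon_l\le\frac14$, and put*
$$b_l=18R\Big(1+4\sum_{k\ge l}\frac{r_k}{\varepsilon_k}\Big),\qquad c_l=\frac{b_l}{1+r_l},$$
*so that $16R\le c_l\le b_l\le36R$. Suppose that $x_n=\alpha_nu+\sum_{j<n}\pi_{n,j}z_{n-j}$ for $n\ge1$, and set $x_k=z_k=u$ for $k\le0$. Consider the statements*
$$\|x_n-p\|\le2R,\qquad \|x_n-x_{n-2^l}\|\le\frac{c_l2^l}n\quad\text{for all }l\ge0, \tag{$X_n$}$$
$$\|z_n-p\|\le2R+\frac Rn,\qquad \|z_n-z_{n-2^l}\|\le\frac{b_l2^l}n\quad\text{for all }l\ge0. \tag{$Z_n$}$$

(i) *If $(Z_k)$ holds for $1\le k<n$, then $(X_n)$ holds.*

(ii) *If $(Z_k)$ holds for $1\le k\le n$, then $\|x_n-z_n\|\le44R\mu_n/n$.*

*Proof* (i) By (2.2),
$$\|x_n-p\|\le\alpha_nR+2R(1-\alpha_n)+R/n\le2R.$$
The same bound holds for the earlier $x_k$. Put $D=2^l$. If $n<4D$, then $\|x_n-x_{n-D}\|\le4R\le c_lD/n$.

Suppose that $n\ge4D$. Put $m=n-D$ and $g_k=z_k-z_{k-D}$. Then
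$$x_n-x_m=\sum_{j<n}\pi_{n,j}g_{n-j}+\sum_{j<n}(\pi_{n,j}-\pi_{m,j})(z_{m-j}-u). \tag{2.4}$$
Since $\|z_k-u\|\le4R$ and $m\ge n/2$, (2.3) bounds the norm of the second sum by $16R\mu_nD/n^2$.

Estimating the first sum term by term gives the bound $b_lD(1/n-\mu_n/n^2)$. We improve this by pairing two terms. Let $\tau=\pi_{n,1+D}$. Then $\varepsilon_l/4\le\tau\le\pi_{n,1}$, so the first sum contains
$$\tau(g_{n-1}+g_{n-1-D})=\tau(z_{n-1}-z_{n-1-2D}).$$
This vector has norm at most $2\tau b_{l+1}D/(n-1)$, whereas the termwise estimate charged it at least $2\tau b_lD/(n-1)$. The saving is at least
$$\frac{\varepsilon_l}2(b_l-b_{l+1})\frac Dn=36Rr_l\frac Dn\ge(b_l-c_l)\frac Dn.$$
Consequently, (2.4) yields
$$\|x_n-x_m\|\le\frac{c_lD}n-(b_l-16R)\frac{\mu_nD}{n^2}\le\frac{c_lD}n.$$

(ii) We have
$$x_{n+1}-z_n=\alpha_{n+1}(u-z_n)+\sum_{2^l<n}\pi_{n+1,1+2^l}(z_{n-2^l}-z_n).$$
Since $\alpha_{n+1}\le\alpha_n$, its norm is at most $8R\mu_n/n+36R(\mu_n-1)/n$. By (i), $\|x_{n+1}-x_n\|\le36R/n$. Add the two bounds. ∎

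The last lemma is essentially due to Reich [23] and Takahashi and Ueda [24]. We include the argument. It uses the standard fact that a uniformly Gâteaux differentiable norm makes $J$ single-valued and norm-to-weak\* uniformly continuous on bounded sets.

**Lemma 2.5** *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Let $V:C\to C$ be nonexpansive with $F(V)\ne\emptyset$, and let $u\in C$. There is a unique $x^*\in F(V)$ such that $\langle u-x^*,J(p-x^*)\rangle\le0$ for all $p\in F(V)$. Moreover,*
$$\limsup_n\langle u-x^*,J(x_n-x^*)\rangle\le0$$
*for every bounded sequence $\{x_n\}$ in $C$ with $x_n-Vx_n\to0$.*

*Proof* For $k\ge2$, let $v_k=u/k+(1-1/k)Vv_k$. This sequence is bounded, and $v_k-Vv_k\to0$. Accretivity of $I-V$ gives
$$\langle u-v_k,J(x-v_k)\rangle\le k\|x-Vx\|\,\|x-v_k\|\qquad(x\in C). \tag{2.5}$$
Let $\mathrm{LIM}$ be a Banach limit. The minimizers of $x\mapsto\mathrm{LIM}\|v_k-x\|^2$ over $C$ form a nonempty closed convex set invariant under $V$. Fix $p\in F(V)$. This set has a unique point $x^*$ nearest to $p$, and therefore $Vx^*=x^*$.

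Comparing $x^*$ with $x^*+s(u-x^*)$ and letting $s\downarrow0$ gives $\mathrm{LIM}\langle u-x^*,J(v_k-x^*)\rangle\le0$. Also, (2.5) with $x=x^*$ gives $\|v_k-x^*\|^2\le\langle u-x^*,J(v_k-x^*)\rangle$. Hence a subsequence of $\{v_k\}$ converges to $x^*$.

Put $x=x_n$ in (2.5), let $n\to\infty$, and then let $k\to\infty$ along that subsequence. This proves the last assertion. Constant sequences give the variational inequality. Adding the inequalities for two solutions proves uniqueness. ∎

## 3 Main result

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Let $T_i:C\to C$, $i\in\mathcal I$, be finitely or countably many $L_i$-Lipschitz pseudocontractions, $L_i\ge1$, with $\mathcal F\ne\emptyset$. Take the weights of Section 2, and suppose that $\eta\in(0,1]$ and $\lambda_i>0$ satisfy*
$$\sum_{l\ge0}\frac{\rho_E(\eta2^{-l})}{\varepsilon_l}\le\frac14,\qquad\lambda_iL_i\le\frac\eta{80}. \tag{3.1}$$
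*Put $\beta_i=\lambda_i/(1+\lambda_i)$. Given $u\in C$, set $v_{0,i}=u$ and, for $n\ge1$,*
$$\begin{cases}x_n=\alpha_nu+\sum_{j<n}\pi_{n,j}z_{n-j},\\ y_{n,i}=(1-\beta_i)x_n+\beta_iv_{n-1,i},\qquad v_{n,i}=T_iy_{n,i},\\ z_n=x_n+\sum_iw_i\lambda_i(v_{n,i}-y_{n,i}).\end{cases} \tag{3.2}$$
*Then the following hold.*

(a) *The points $x_n$ and $y_{n,i}$ lie in the closed convex hull of $u$ and the values $v_{k,i'}$ with $k<n$, $i'\in\mathcal I$. In particular, they lie in $C$.*

(b) *For all $n$ and $i$,*
$$\|x_n-T_ix_n\|\le\frac{4\operatorname{dist}(u,\mathcal F)}{\lambda_i}\,\Delta_E\Big(\frac{12\mu_n}{w_in}\Big).$$

(c) *If $E$ is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm, then $\{x_n\}$ converges strongly to the unique $x^*\in\mathcal F$ with $\langle u-x^*,J(p-x^*)\rangle\le0$ for all $p\in\mathcal F$. In a Hilbert space, $x^*$ is the point of $\mathcal F$ nearest to $u$.*

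Condition (3.1) can always be met. In any Banach space we may take
$$\varepsilon_l=\frac{(l+1)^2}{24\cdot2^{l}},\qquad\eta=\frac1{160},$$
and then $\mu_n=O(\log^3n)$. If $E$ is smooth of power type, we may take
$$\varepsilon_l=\frac1{2^{l+2}(l+1)^{2}} \tag{3.3}$$
and a sufficiently small $\eta$ depending only on $E$. With (3.3), $\mu_n\le3/2$ for all $n$.

*Proof* Let $R>\operatorname{dist}(u,\mathcal F)$, and choose $p\in\mathcal F$ with $\|u-p\|\le R$. Since $\|u-T_iu\|\le2L_iR$, we have
$$Vp=p,\qquad\|u-p\|\le R,\qquad2\lambda_i\|u-T_iu\|\le\eta R\quad(i\in\mathcal I). \tag{3.4}$$

*Step 1. Proof of* (a). Let $K_n$ be the closed convex hull of $u$ and all $v_{k,i}$ with $k\le n$. Put $\Lambda=\sum_iw_i\lambda_i$ and $\bar\beta=\sum_iw_i\beta_i$. We show by induction that $x_n,y_{n,i}\in K_{n-1}$ and
$$z_n\in(1-\Lambda)K_{n-1}+\sum_iw_i\lambda_iv_{n,i}\subset K_n. \tag{3.5}$$
Along the induction, (3.4) and $\lambda_iL_i\le1$ show that $\sup_i\|y_{n,i}\|$ and $\sup_i\lambda_i\|v_{n,i}\|$ are finite. Thus all the series converge.

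The assertions on $x_n$ and $y_{n,i}$ follow from (3.5) at earlier indices. By (3.2),
$$z_n-\sum_iw_i\lambda_iv_{n,i}=(1-\bar\beta)x_n-\sum_iw_i\lambda_i\beta_iv_{n-1,i}.$$
The coefficients on the right have sum $1-\Lambda$. For $n=1$ the right side is $(1-\Lambda)u$. For $n\ge2$, (3.5) at $n-1$ writes $x_n$ as a convex combination in which $v_{n-1,i}$ has coefficient at least $\pi_{n,1}w_i\lambda_i\ge w_i\lambda_i/8$. Since $(1-\bar\beta)/8\ge\beta_i$, the subtraction leaves all coefficients nonnegative. This proves (3.5).

*Step 2. The residual of $V$.* Put
$$z_{n,i}=x_n-\lambda_iA_iy_{n,i},\qquad e_{n,i}=\lambda_i(v_{n,i}-v_{n-1,i}).$$
Then $z_n=\sum_iw_iz_{n,i}$. From $(1+\lambda_i)y_{n,i}=x_n+\lambda_iv_{n-1,i}$ we obtain
$$z_{n,i}-y_{n,i}=e_{n,i},\qquad y_{n,i}+\lambda_iA_iy_{n,i}=x_n-e_{n,i}. \tag{3.6}$$
Use Lemma 2.4 with $r_l=\rho_E(\eta2^{-l})$. We prove by induction that $(Z_n)$ holds and
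$$\|e_{n,i}\|\le\frac{\eta R}{2n}\qquad(i\in\mathcal I). \tag{3.7}$$

Assume both statements for all smaller positive indices. Then $(X_n)$ holds. For $n=1$, (3.7) follows from (3.4). For $n\ge2$,
$$(1+\lambda_i)(y_{n,i}-y_{n-1,i})=x_n-x_{n-1}+e_{n-1,i},$$
and hence
$$\|e_{n,i}\|\le\lambda_iL_i\Big(\frac{36R}n+\frac Rn\Big)\le\frac{\eta R}{2n}.$$
By (3.6) and Lemma 2.1, $\|z_{n,i}-G_ix_n\|\le2\|e_{n,i}\|$. Therefore
$$\|z_n-Vx_n\|\le R/n. \tag{3.8}$$
As $V$ is nonexpansive and $Vp=p$, the first part of $(Z_n)$ follows.

For the second part, let $D=2^l$. If $n<2D$, then $\|z_n-z_{n-D}\|\le6R\le b_lD/n$. If $n\ge2D$, apply Lemma 2.2 at the indices $n$ and $n-D$, with
$$d=\frac{c_lD}n,\qquad\epsilon=\frac{3\eta R}{2n}.$$
Here $2\epsilon/d\le\eta/D\le1$, so
$$\|z_{n,i}-z_{n-D,i}\|\le d(1+r_l)=b_lD/n.$$
Averaging over $i$ completes the induction. Lemma 2.4(ii) and (3.8) now give
$$\|x_n-p\|\le2R,\qquad\|x_n-Vx_n\|\le\frac{45R\mu_n}n. \tag{3.9}$$

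*Step 3. Proof of* (b). Lemma 2.3 with $t=2R$ and (3.9) give
$$\|x_n-G_ix_n\|\le2R\,\Delta_E\Big(\frac{12\mu_n}{w_in}\Big).$$
Apply Lemma 2.1 and let $R\downarrow\operatorname{dist}(u,\mathcal F)$.

*Step 4. Proof of* (c). Keep $R$ fixed, and let $x^*\in F(V)$ be given by Lemma 2.5. By (3.9), the numbers $\gamma_n=\langle u-x^*,J(x_n-x^*)\rangle$ satisfy $\limsup\gamma_n\le0$. Pairing the first line of (3.2) with $J(x_n-x^*)$ and using $2ab\le a^2+b^2$ gives
$$\|x_n-x^*\|^2\le\sum_{j<n}\pi_{n,j}\|z_{n-j}-x^*\|^2+2\alpha_n\gamma_n. \tag{3.10}$$

Fix $d>0$ and put $a_k=\max\{\|x_k-x^*\|,d\}$. For $k\ge R/d$, apply Lemma 2.2 with $a_k$ in place of $d$, and with $x'=x^*$, $y'=z'=G_ix^*$. By (3.7),
$$\|z_{k,i}-G_ix^*\|\le a_k\Big(1+\rho_E\Big(\frac R{dk}\Big)\Big).$$
Average over $i$ and use $Vx^*=x^*$. It follows that, for all $k\ge1$,
$$\|z_k-x^*\|^2\le a_k^2+s_k/k, \tag{3.11}$$
where $\{s_k\}$ is nonnegative and bounded. Moreover, $s_k\to0$ if $\rho_E(t)/t\to0$ as $t\to0$.

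If $\rho_E(t)/t$ does not tend to zero, then (3.1) forces $2^l\varepsilon_l\to\infty$, and so $\mu_n\to\infty$. In both cases,
$$\sum_{j<n}\pi_{n,j}\frac{s_{n-j}}{n-j}\le\frac1n\sum_{j<n}\nu_js_{n-j}=o\Big(\frac{\mu_n}n\Big)=o(\alpha_n).$$
Hence (3.10) and (3.11) give an $n_0$ such that
$$\|x_n-x^*\|^2\le\sum_{j<n}\pi_{n,j}a_{n-j}^2+\alpha_nd^2\qquad(n>n_0).$$
Choose $M\ge0$ with $a_k^2\le d^2+M/k$ for $k\le n_0$. By (2.2) and induction, this inequality holds for every $k$. Thus $\limsup\|x_n-x^*\|\le d$. Since $d$ is arbitrary, $x_n\to x^*$. Finally, $F(V)=\mathcal F$ by Lemma 2.3. ∎

On a bounded set, convergence does not depend on the existence of a common fixed point.

**Theorem 3.2** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $C$ be bounded. Keep the other assumptions of Theorem 3.1, but omit $\mathcal F\ne\emptyset$. Then the sequence (3.2) converges strongly to a fixed point of $V=\sum_iw_iG_i$. The limit is a common fixed point of the $T_i$ if and only if $\mathcal F\ne\emptyset$.*

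*Proof* By Browder's theorem [25], a nonexpansive self-mapping of a nonempty bounded closed convex subset of a uniformly convex space has a fixed point. So $V$ has a fixed point $p$, and (3.4) holds for any $R>\operatorname{diam}C$. Steps 1, 2 and 4 use $\mathcal F\ne\emptyset$ only through (3.4) and the final identification $F(V)=\mathcal F$. ∎

Without any smoothness, the weights (3.3) can still be used if each step makes a few more evaluations.

**Theorem 3.3** *Let $E$, $C$, $T_i$ and $u$ be as in Theorem 3.1, with $\mathcal F\neq\emptyset$. Use the weights (3.3), and put*
$$\lambda_i=\frac1{2L_i},\qquad\eta_n=\frac1{28(1+\log_2n)^{4}},\qquad k_n=\Big\lceil\log_2\frac{38}{\eta_n}\Big\rceil=O(\log\log n).$$
*Define $x_n$ by the first line of (3.2), and let $y_{0,i}=u$. Obtain $y_{n,i}$ from $y_{n-1,i}$ by applying the mapping $y\mapsto(x_n+\lambda_iT_iy)/(1+\lambda_i)$ exactly $k_n$ times, and put $z_n=\sum_iw_iy_{n,i}$. Then*
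$$\|x_n-T_ix_n\|\le8L_i\operatorname{dist}(u,\mathcal F)\,\Delta_E\Big(\frac{18}{w_in}\Big),$$
*and assertion* (c) *of Theorem 3.1 holds for this sequence.*

*Proof* Take $p$ and $R$ as before. Use Lemma 2.4 with $r_l=2^{-l}\eta_{2^l}$, for which $\sum_lr_l/\varepsilon_l=\pi^2/42<\frac14$. Put $h_n=\sup_i\|y_{n,i}-G_ix_n\|$. We prove $(Z_n)$ and $h_n\le\eta_nR/n$ by induction.

We have $h_1\le2^{-k_1}2R\le\eta_1R$. For $n\ge2$, $(X_n)$ gives
$$h_n\le2^{-k_n}\big(h_{n-1}+\|x_n-x_{n-1}\|\big)\le2^{-k_n}\frac{38R}n\le\frac{\eta_nR}n.$$
This implies (3.8) and the first part of $(Z_n)$. For $D=2^l$ and $n\ge2D$,
$$\|z_n-z_{n-D}\|\le\frac{c_lD}n+\frac{3\eta_DR}n\le\frac{c_l(1+r_l)D}n=\frac{b_lD}n.$$
The case $n<2D$ is as in Step 2. Thus (3.9) holds, and Step 3 with $\mu_n\le3/2$ gives the residual bound. Since $\|z_k-x^*\|\le\|x_k-x^*\|+\eta_kR/k$, inequality (3.11) holds with $s_k\to0$. The rest of Step 4 is unchanged. ∎

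Taking $T_i=I-A_i$ in Theorem 3.1 gives a result on common zeros.

**Corollary 3.4** *Let $E$ be $L_p$ or $S_p$, $1<p<\infty$. Let $A_i:E\to E$ be finitely or countably many $M_i$-Lipschitz accretive mappings with a nonempty set $\mathcal F$ of common zeros. Apply (3.2) to $T_i=I-A_i$, with the weights (3.3), an admissible $\eta$ depending only on $p$, and $\lambda_i=\eta/(80(1+M_i))$. Then $\{x_n\}$ converges strongly to a common zero, and*
$$\|A_ix_n\|\le K_p(1+M_i)\operatorname{dist}(u,\mathcal F)\,(w_in)^{-1/\max\{2,p\}},$$
*where $K_p$ depends only on $p$.*

## 4 Extremal examples

In this section, a *method with $n$ evaluations* knows $E$, $C$, $u$ and a Lipschitz bound $L\ge1$. It makes $n$ successive requests for a value $T_ix$, and then outputs a point of $C$. Each choice may depend measurably on the earlier answers and, for a randomized method, on a random seed.

A method is *convex* if every requested point and the output lie in the convex hull of $u$ and the values already returned. For finite families, the iterations in Theorems ZS (with $x_0=u$), 3.1 and 3.3 are convex.

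**Example 4.1** Let $E$ be any Banach space, $C=E$ and $s=1/(4n)$. Take $a,b$ in the unit ball with $\|a+b\|\ge2(1-s)$. Put $u=(a+b)/\|a+b\|$, choose a norm-one functional $f$ with $f(u)=1$, and define
$$T_1x=f(x)a,\qquad T_2x=f(x)b.$$
Both mappings are nonexpansive and fix $0$, so $\operatorname{dist}(u,\mathcal F)\le1$.

Since $f(a),f(b)\ge1-2s$, the output $x$ of a convex method satisfies $f(x)\ge(1-2s)^n\ge\frac12$. Hence
$$\max_i\|x-T_ix\|\ge\tfrac12\|T_1x-T_2x\|\ge\tfrac14\|a-b\|.$$
By (2.1), the supremum of the right side over $a,b$ is at least $\Delta_E(1/n)/16$.

If $E$ is not strictly convex, we may instead take $s=0$ and $a\ne b$. Then $f=1$ at every iterate of a convex method, while $\mathcal F=\{0\}$. So strict convexity cannot be omitted from Theorem 3.1(c).

**Example 4.2** Let $2\le q<\infty$. Suppose that $\ell_q$ is finitely representable in $E$, that is, $E$ contains almost isometric copies of every $\ell_q^d$. We show that for each $n$ there is a subspace $C$ of $E$ with the following property. For every randomized method with $n$ evaluations, there are two $L$-Lipschitz pseudocontractions of $C$, with $\operatorname{dist}(0,\mathcal F)\le1$, for which the output $x$ from $u=0$ satisfies
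$$\max_i\|x-T_ix\|\ge\frac{L}{4(n+1)^{1/q}} \tag{4.1}$$
with probability at least $\frac12$.

*Parameters.* Put $h=(n+1)^{-1/q}$, $\xi_1=h$ and $\xi_{k+1}=\kappa(\xi_k-\theta)$. Choose $\kappa<1$ close to $1$, and then $\theta>0$ small, so that
$$\xi_{n+2}\ge\tfrac34h,\qquad\kappa':=\kappa\big(1+(n+1)\theta\big)<1.$$
Then $\theta<\xi_k\le h$ for $k\le n+1$. Choose $\tau\in(1,\frac32]$ with $\tau\kappa'\le1$, and an integer $d\ge n+2(n+1)^2\theta^{-q}$. Let $C$ be a subspace with a basis $e_0,\dots,e_d$ whose coordinate norm $|\cdot|_q$ satisfies
$$\|a\|\le|a|_q\le\tau\|a\|.$$

*The mappings.* For $a=\sum_ma_me_m$, put $g_m(a)=\big(a_m-\theta\max\{1,|a|_q\}\big)_+$. For distinct $m_1,\dots,m_{n+1}\in\{1,\dots,d\}$, define
$$U_\pm a=he_{m_1}+\kappa\sum_{k=1}^ng_{m_k}(a)e_{m_{k+1}}\pm\big(\xi_{n+2}-\kappa g_{m_{n+1}}(a)\big)e_0.$$
These mappings are $\kappa'$-Lipschitz for $|\cdot|_q$, and hence nonexpansive for $\|\cdot\|$. Both fix $\xi=\sum_{k=1}^{n+1}\xi_ke_{m_k}$, and $\|\xi\|\le|\xi|_q\le1$. The mappings
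$$T_\pm=I-\tfrac{L+1}2(I-U_\pm)$$
are therefore $L$-Lipschitz pseudocontractions of $C$ that fix $\xi$. If $g_{m_{n+1}}(x)=0$, then
$$\max_\pm\|x-T_\pm x\|\ge\tfrac12\|T_+x-T_-x\|=\tfrac{L+1}2\,\xi_{n+2}\|e_0\|\ge\tfrac{L+1}4h,$$
which gives (4.1).

*The last index stays hidden.* Choose the distinct indices $m_1,\dots,m_{n+1}$ uniformly at random. Run the method with modified answers: when answering the $k$th request, replace $g_{m_j}$ by $0$ for all $j\ge k$. Let $a^1,\dots,a^n$ be the requested points in this run, and let $a^{n+1}$ be the output.

The point $a^k$ depends only on the seed and on $m_1,\dots,m_{k-1}$. Given these, each $m_j$ with $j\ge k$ is uniformly distributed on at least $d-n$ indices. At most $\theta^{-q}$ indices $m$ satisfy $g_m(a^k)>0$. So the probability that $g_{m_j}(a^k)>0$ for some $k\le j\le n+1$ is at most
$$\frac{(n+1)^2\theta^{-q}}{d-n}\le\frac12.$$
Outside this event, the modified run is the true run and $g_{m_{n+1}}(a^{n+1})=0$. Averaging over the indices gives one fixed choice for which (4.1) holds with probability at least $\frac12$.

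We now combine the examples with Section 3. Fix $N\ge2$ and $L\ge1$. The *worst-case residual* of a deterministic method is the supremum of $\max_i\|x-T_ix\|$ at its output $x$. The supremum is taken over all $C$, all $u\in C$, and all families of $N$ $L$-Lipschitz pseudocontractions of $C$ with $\operatorname{dist}(u,\mathcal F)\le1$. For a randomized method we take the supremum of the expectation. Let $\mathcal R_n(E)$ be the infimum of the worst-case residual over convex methods with $n$ evaluations.

**Theorem 4.3** *Let $N\ge2$, $L\ge1$ and $n\ge16$.*

(i) *In every real Banach space $E$,*
$$\frac1{16}\Delta_E\Big(\frac1n\Big)\le\mathcal R_n(E)\le K\Delta_E\Big(\frac{\log\log n}n\Big),$$
*where $K$ depends only on $N$ and $L$. In particular, $\mathcal R_n(E)\to0$ if and only if $E$ is uniformly convex.*

(ii) *If $E$ is smooth of power type, then $\mathcal R_n(E)\le K\Delta_E(1/n)$, where $K$ depends only on $N$, $L$ and $E$. This bound is attained by (3.2).*

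(iii) *Let $E$ be an infinite-dimensional $L_p$ space or $S_p$, $1<p<\infty$. The infimum of the worst-case residual over all randomized methods with $n$ evaluations lies between two constant multiples of*
$$L\,n^{-1/\max\{2,p\}}.$$
*The constants depend only on $N$ and $p$, and (3.2) attains the upper bound.*

*Proof* The examples extend to $N$ mappings by repeating one of the two. Example 4.1 gives the lower bound in (i). For the upper bounds, take $w_i=1/N$.

With $n$ evaluations, the iteration of Theorem 3.3 reaches an index at least $n/(Nk_{n+1})$. Together with (2.1), this proves (i). The iteration (3.2) reaches an index at least $n/N$. With the weights (3.3) and $\lambda_i=\eta/(80L)$, its residual is at most
$$\frac{320L}\eta\,\Delta_E\Big(\frac{18N^2}n\Big).$$
This proves (ii) and the upper bound in (iii).

The spaces in (iii) contain $\ell_p$ isometrically. By Dvoretzky's theorem [26], $\ell_2$ is finitely representable in every infinite-dimensional Banach space. So Example 4.2 applies with $q=\max\{2,p\}$. ∎

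**Remark 4.4** Theorem 3.1 improves Theorem ZS in four respects. The space need not be a Hilbert space. The family may be countable, with unbounded Lipschitz constants. Each step evaluates every mapping once rather than twice. Every residual has an explicit bound at every iterate. Unlike the methods in [7, 8], the iteration solves no auxiliary equation, and unlike that in [9], its step sizes do not vanish.

**Remark 4.5** The iteration (3.2) differs from the one in Theorem ZS. It prescribes the anchor weights, uses smaller step constants, and stores the earlier $z_k$, of which $O(\log n)$ enter step $n$. For an infinite family, each step contains a convergent series, so the evaluation counts in Section 4 concern finite families only. All rates refer to residuals, not to $\|x_n-x^*\|$. We do not claim that the dependence on $N$ is optimal, or that the factor $\log\log n$ in Theorem 4.3(i) is necessary.
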